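# The Mordukhovich criterion with respect to a set in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Thinh and Yao characterized the Aubin property with respect to a closed convex set, and its exact constant, by a limiting coderivative in Euclidean spaces. We extend their normal cone and coderivative to all Banach spaces by selecting those subgradients of the distance function that almost attain the value one on feasible unit directions. We obtain a necessary and sufficient coderivative criterion and a formula for the exact constant, with no reflexivity, smoothness or Asplund assumption. For a finite-dimensional convex set the formula is pointbased, whatever the range space. The new normals depend on the norm. We show that this cannot be avoided: the existence of norm-independent criteria characterizes Asplund spaces.

## 1 Introduction

Lipschitzian stability of multifunctions is a primal notion that is usually verified by dual means. A multifunction $F:X\rightrightarrows Y$ has the *Aubin property* around $(\bar x,\bar y)\in\operatorname{gph}F$ if
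$$F(u)\cap V\subset F(x)+\kappa\|x-u\|\mathbb B\qquad\forall x,u\in U$$
for some $\kappa\ge0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. In finite dimensions, the Mordukhovich criterion [12, 19] says that this is equivalent to $D^*F(\bar x,\bar y)(0)=\{0\}$, and that the infimum of the constants $\kappa$ is the norm of the limiting coderivative $D^*F(\bar x,\bar y)$. To treat constrained parameters and boundary points of the domain, one restricts $x$ and $u$ to a set $\mathcal C$.

For closed convex $\mathcal C\subset\mathbb R^n$, Meng, Li, Yao and Yang [11] characterized the restricted property by a projectional coderivative. Smooth manifolds were treated in [21]. Qin, Thinh and Yao [17] built a coderivative $D^*_{\mathcal C}F$ from the proximal normals that point into $\mathcal C\times\mathbb R^m$; see [20] for its calculus. Their main theorem states that, for closed convex $\mathcal C$, the property holds if and only if $D^*_{\mathcal C}F(\bar x,\bar y)(0)=\{0\}$, and that the exact constant is $\|D^*_{\mathcal C}F(\bar x,\bar y)\|$. Mordukhovich, Wu and Yang [14, 15] obtained neighborhood and pointbased criteria for convex $\mathcal C$ when both spaces are reflexive and suitably renormed.

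Two gaps remain, and both are present even for $\mathcal C=X$. First, the complete coderivative characterizations require $X$ and $Y$ to be Asplund; see [13, Theorems 4.7 and 4.10] and [8, Theorem 5.22]. This excludes $\ell^1$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$. In general Banach spaces there are primal characterizations [8, 10], but the coderivative conditions of [9] and [8, Theorem 5.21] are in general only sufficient. Second, for $\dim X<\infty$ and an infinite-dimensional Asplund space $Y$, the pointbased theory only places the exact constant between the norms of the mixed and normal coderivatives [13, Theorem 4.10]. These two bounds can be $0$ and $\infty$.

Our starting point is that the cone generated by the subgradients of a distance function forgets their length. We keep only the subgradients $(x^*,y^*)$ of the distance to the graph whose length along $\mathcal C\times Y$ is almost one. If $\theta$ is the upper limit of $\|x^*\|$ over these subgradients, the exact constant turns out to be $\theta/\sqrt{1-\theta^2}$ in every pair of Banach spaces.

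Section 3 introduces these normals and shows that they generate the cone of [17] in Euclidean spaces. Section 4 proves the criterion and the exact formula in arbitrary Banach spaces (Theorem 3), followed by a pointbased formula for finite-dimensional $\mathcal C$ and arbitrary $Y$ (Theorem 4). The main theorem of [17] is a special case. Section 5 determines the reach of the usual norm-independent normals. Fréchet normals decide the property as soon as $X$ alone is Asplund (Theorem 7), and without the Asplund assumptions no norm-independent construction works (Theorem 9).

## 2 Preliminaries

All spaces are real Banach spaces, $\mathbb B$ is the closed unit ball, and $\mathbb B(z,r)=z+r\mathbb B$. A product $X\times Y$ always carries the norm $(\|x\|^2+\|y\|^2)^{1/2}$, so its dual norm has the same form. We write $d_S$ for the distance to $S$, $\Pi(p,S)$ for the set of points of $S$ nearest to $p$, and $\operatorname{cone}S=\mathbb R_+S$. We use the conventions $\sup\emptyset=0$, $\inf\emptyset=\infty$ and $\alpha/0=\infty$ for $\alpha>0$.

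For a convex set $K\subset Z$, a point $z\in K$ and $z^*\in Z^*$, put
$$|z^*|_{K,z}:=\sup\{\langle z^*,h\rangle\mid h\in\operatorname{cone}(K-z),\ \|h\|\le1\}.$$
Then $0\le|z^*|_{K,z}\le\|z^*\|$, with equality on the right if $z\in\operatorname{int}K$. For $K=\mathcal C\times Y$ we have
$$|(x^*,y^*)|_{K,(x,y)}^2=|x^*|_{\mathcal C,x}^2+\|y^*\|^2.\tag{1}$$

The Clarke directional derivative and subdifferential [4] of $d_S$ are
$$d_S^\circ(z;h):=\limsup_{z'\to z,\ t\downarrow0}\frac{d_S(z'+th)-d_S(z')}{t},\qquad \partial^\circ d_S(z):=\{z^*\mid z^*\le d_S^\circ(z;\cdot)\}.$$
For $z\in S$,
$$d_S^\circ(z;h)\le\limsup_{w\xrightarrow{S}z,\ t\downarrow0}\frac{d_S(w+th)}{t}.\tag{2}$$
Indeed, if $w\in S$ and $\|z'-w\|\le d_S(z')+t^2$, then $d_S(z'+th)-d_S(z')\le d_S(w+th)+t^2$.

Throughout, $\partial d_S(z)$ denotes any fixed choice of subdifferential such that, for all $z\in S$ and all $h$,
$$\liminf_{t\downarrow0}\frac{d_S(z+th)}{t}\le\sup_{z^*\in\partial d_S(z)}\langle z^*,h\rangle\le d_S^\circ(z;h).\tag{3}$$
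In particular, $\partial d_S(z)\subset\mathbb B$. The reader may take $\partial=\partial^\circ$, for which the second inequality is an equality. Any set whose weak\* closed convex hull is $\partial^\circ d_S(z)$ also qualifies. Examples are Ioffe's approximate subdifferential [7] and, in Asplund spaces, the limiting subdifferential [13, Theorem 3.57].

For $\varepsilon\ge0$, the set of Fréchet $\varepsilon$-normals to $S$ at $z\in S$ is
$$\hat N_\varepsilon(z,S):=\Big\{z^*\ \Big|\ \limsup_{w\xrightarrow{S}z}\frac{\langle z^*,w-z\rangle}{\|w-z\|}\le\varepsilon\Big\},$$
and $\hat\partial$ denotes the Fréchet subdifferential. A space is *Asplund* if each of its separable subspaces has a separable dual [16].

**Definition 1** ([19, Definition 9.36]). Let $\bar x\in\mathcal C\subset X$ and $\bar y\in F(\bar x)$. A number $\kappa\ge0$ is an *Aubin constant* of $F$ with respect to $\mathcal C$ around $(\bar x,\bar y)$ if there are open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
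$$F(u)\cap V\subset F(x)+\kappa\|x-u\|\mathbb B\qquad\forall x,u\in\mathcal C\cap U.\tag{4}$$
The infimum of these constants is denoted by $\mathfrak a_{\mathcal C}F(\bar x,\bar y)$. If it is finite, $F$ has the *Aubin property with respect to* $\mathcal C$ around $(\bar x,\bar y)$.

We use three standard results.

**(E)** *Ekeland's principle* [3, Section 2.1]. Let $(M,\varrho)$ be a complete metric space, let $\varphi:M\to\mathbb R$ be lower semicontinuous and bounded below, and let $w_0\in M$. Then some $w\in M$ satisfies $\varphi(w)+\varrho(w,w_0)\le\varphi(w_0)$ and minimizes $\varphi+\varrho(\cdot,w)$.

**(BP)** *The Borwein–Preiss principle* [3, Theorem 2.5.2]. For $M$ and $\varphi$ as in (E) and $\mu>0$, there are $w_i\in M$ and $\mu_i>0$ with $\sum_i\mu_i=\mu$ such that $\varphi+\sum_i\mu_i\varrho(\cdot,w_i)^2$ attains its minimum on $M$.

**(F)** *Fabian's fuzzy sum rule* [13, Lemma 2.32 and Theorem 2.33]. Let $W$ be Asplund, let $g:W\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, and let $\psi$ be convex and Lipschitz. Suppose that $g+\psi$ attains a finite minimum at $w$. Then for each $\delta>0$ there are $w_1,w_2\in\mathbb B(w,\delta)$, $w_1^*\in\hat\partial g(w_1)$ and $w_2^*\in\hat\partial\psi(w_2)$ with $|g(w_1)-g(w)|\le\delta$ and $\|w_1^*+w_2^*\|\le\delta$.

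## 3 Normal Cones with respect to a Set in Banach Spaces

In this section $K\subset Z$ is closed and convex, and $S:=\Omega\cap K$ is locally closed around $\bar z\in S$. Passing to the closure changes neither $d_S$ nor the set $S$ near $\bar z$, so we assume that $S$ is closed.

**Definition 2.** (i) A sequence $(z_k^*)$ is a *unit normal sequence* to $\Omega$ at $\bar z$ with respect to $K$ if there are $z_k\xrightarrow{S}\bar z$ such that
$$z_k^*\in\partial d_S(z_k)\quad\text{and}\quad|z_k^*|_{K,z_k}\to1.$$

(ii) The set of all weak\* cluster points of such sequences is denoted by $\mathcal U_K(\bar z,\Omega)$. The *limiting normal cone with respect to* $K$ is
$$N_K(\bar z,\Omega):=\{0\}\cup\operatorname{cone}\mathcal U_K(\bar z,\Omega).$$

The condition $|z_k^*|_{K,z_k}\to1$ discards the normals that point out of $K$. It also discards the short subgradients produced by convexification or by weak\* limits.

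The first proposition replaces the existence of nearest points. Obtaining normals from almost nearest points is a classical idea; see [2].

**Proposition 1.** *For every $p\in K\setminus S$ there are $w_k\in S$ and $w_k^*\in\partial d_S(w_k)$ such that*
$$\|p-w_k\|\to d_S(p)\quad\text{and}\quad\langle w_k^*,p-w_k\rangle\to d_S(p).$$
*In particular, $|w_k^*|_{K,w_k}\to1$.*

*Proof.* Let $\eta\in(0,1/2)$. By (E) there is $w\in S$ with $\|p-w\|\le d_S(p)+\eta$ and
$$\|p-w\|\le\|p-w'\|+\eta\|w'-w\|\qquad\forall w'\in S.$$
Put $\nu:=(p-w)/\|p-w\|$. Take $0<t<\|p-w\|$ and $w'\in S$, and let $e:=\|w+t\nu-w'\|$. Then $\|p-w'\|\le\|p-w\|-t+e$ and $\|w'-w\|\le e+t$. Hence $0\le-t+e+\eta(e+t)$, and therefore
$$d_S(w+t\nu)\ge\frac{1-\eta}{1+\eta}\,t.$$
By (3), some $w^*\in\partial d_S(w)\subset\mathbb B$ satisfies $\langle w^*,\nu\rangle>1-2\eta$. Since $\nu\in\operatorname{cone}(K-w)$, it remains to let $\eta\downarrow0$. ∎

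In a Hilbert space, the proximal normal cone of [17] can be defined without change:
$$N_K^p(q,\Omega):=\{n\mid\exists t>0:\ q+tn\in K,\ q\in\Pi(q+tn,S)\}.$$
Call $(n_k)$ a *proximal sequence* if $\|n_k\|=1$ and $n_k\in N_K^p(q_k,\Omega)$ for some $q_k\xrightarrow{S}\bar z$.

**Proposition 2.** *Let $Z$ be a Hilbert space. For every proximal sequence $(n_k)$ there is a unit normal sequence $(z_k^*)$ with $\|z_k^*-n_k\|\to0$, and conversely. Consequently, if $Z$ is Euclidean, then*
$$N_K(\bar z,\Omega)=\operatorname*{Lim\,sup}_{q\xrightarrow{S}\bar z}N_K^p(q,\Omega),$$
*which is the limiting normal cone of* [17].

*Proof.* Let $(n_k)$ be a proximal sequence. Then $n_k\in\operatorname{cone}(K-q_k)$, and $d_S(q_k+tn_k)=t$ for small $t>0$. By (3) there are $z_k^*\in\partial d_S(q_k)$ with $\langle z_k^*,n_k\rangle\to1$. They form a unit normal sequence, and $\|z_k^*-n_k\|\to0$.

Conversely, let $z\in S$, $z^*\in\partial d_S(z)$ and $|z^*|_{K,z}>1-\varepsilon$, where $0<\varepsilon<1/2$. Choose $c\in K$ with $\langle z^*,c-z\rangle>(1-\varepsilon)\|c-z\|$. By (2) and (3), there are $w\in S$ arbitrarily close to $z$ and arbitrarily small $t>0$ such that $\nu:=(c-w)/\|c-w\|$ satisfies
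$$\langle z^*,\nu\rangle>1-\varepsilon,\qquad p:=w+t\nu\in K,\qquad d_S(p+t\nu)>2t(1-\varepsilon).$$

Apply (BP) to $\|p-\cdot\|^2$ on $S_0:=S\cap\mathbb B(p,4t)$ with $\mu=\varepsilon/4$. Up to an additive constant, the perturbed function is $(1+\mu)\|p'-\cdot\|^2$, where
$$p':=\frac{p+\sum_i\mu_iw_i}{1+\mu}\in K,\qquad\|p'-p\|\le\varepsilon t.$$
Thus there is $q\in\Pi(p',S_0)$. We have $\|p'-q\|\le\|p'-w\|\le(1+\varepsilon)t$, whereas the points of $S\setminus S_0$ are at distance at least $3t$ from $p'$. Hence $q\in\Pi(p',S)$, and $m:=(p'-q)/t$ belongs to $N_K^p(q,\Omega)$.

Moreover, $\|m\|\le1+\varepsilon$ and $\|\nu+m\|=\|p'+t\nu-q\|/t\ge2-3\varepsilon$. The parallelogram law gives
$$\|\nu-m\|^2\le2+2(1+\varepsilon)^2-(2-3\varepsilon)^2\le16\varepsilon.$$
Since $\|z^*-\nu\|^2\le2\varepsilon$, we obtain $\|z^*-m\|\le6\sqrt\varepsilon$. Also $\|q-w\|\le5t$, so $q$ is as close to $z$ as we wish. Applying this to the terms of a unit normal sequence and normalizing $m$ gives the required proximal sequence.

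In a Euclidean space, the cluster points of proximal sequences are exactly the unit vectors of the outer limit. This proves the last assertion. ∎

**Example 1.** Let $K=\mathbb R^2$ and let $\Omega$ be the graph of $x\mapsto|x|$. By Proposition 2, $\mathcal U_K(0,\Omega)$ consists of $(\pm1,1)/\sqrt2$ and the unit vectors $(a,b)$ with $b\le-|a|$. The convex set $\partial^\circ d_\Omega(0)$ also contains the horizontal vector $(1/\sqrt2,0)$. This vector prevents the Clarke normal cone from detecting that $|\cdot|$ is Lipschitz. Definition 2 ignores it because it is too short.

## 4 Limiting Coderivative with respect to a Set in Banach Spaces and its Applications

From now on, $X$ and $Y$ are arbitrary Banach spaces, $\mathcal C\subset X$ is closed and convex, and $F:X\rightrightarrows Y$. We put
$$K:=\mathcal C\times Y,\qquad G:=\operatorname{gph}F\cap K,$$
and assume that $G$ is locally closed around $\bar z=(\bar x,\bar y)\in G$. All notions below depend only on $G$ near $\bar z$, so in proofs we take $G$ closed. Unit normal sequences $(x_k^*,y_k^*)$ are those to $\operatorname{gph}F$ at $\bar z$ with respect to $K$, and their base points are written $(x_k,y_k)$. By (1) and the inclusion $\partial d_G\subset\mathbb B$, they satisfy
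$$\|x_k^*\|^2+\|y_k^*\|^2\to1,\qquad\|x_k^*\|-|x_k^*|_{\mathcal C,x_k}\to0.\tag{5}$$

Parts (i) and (ii) of the next definition follow the pattern of the mixed coderivative and of partial sequential normal compactness in [13].

**Definition 3.** (i) The *limiting coderivative with respect to* $\mathcal C$ is defined as follows. We write $x^*\in D_{\mathcal C}^*F(\bar x,\bar y)(y^*)$ if $(x^*,y^*)=(0,0)$, or if there are $\lambda>0$ and a unit normal sequence such that $\|\lambda y_k^*+y^*\|\to0$ and $x^*$ is a weak\* cluster point of $(\lambda x_k^*)$.

(ii) $F$ is *partially normally compact with respect to* $\mathcal C$ at $\bar z$ if no unit normal sequence satisfies both $\|y_k^*\|\to0$ and $x_k^*\to0$ weak\*.

(iii) We put $\theta:=\sup\limsup_k\|x_k^*\|\in[0,1]$, where the supremum is over all unit normal sequences.

**Theorem 3** (The Mordukhovich criterion with respect to a set in Banach spaces). *The following assertions are equivalent:*

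(i) *$F$ has the Aubin property with respect to $\mathcal C$ around $(\bar x,\bar y)$;*

(ii) *$\theta<1$;*

(iii) *$D_{\mathcal C}^*F(\bar x,\bar y)(0)=\{0\}$, and $F$ is partially normally compact with respect to $\mathcal C$ at $\bar z$.*

*Moreover, with the supremum taken over all unit normal sequences,*
$$\mathfrak a_{\mathcal C}F(\bar x,\bar y)=\frac{\theta}{\sqrt{1-\theta^2}}=\sup\,\limsup_{k\to\infty}\frac{\|x_k^*\|}{\|y_k^*\|}.\tag{6}$$

*Proof.* Write $d:=d_G$. The second equality in (6) follows from (5). Steps 1–3 prove the first equality, and hence the equivalence of (i) and (ii).

*Step 1: an Aubin constant bounds $\theta$.* Suppose that (4) holds. Take $(u,v)\in G\cap(U\times V)$ and $c\in\mathcal C$, and put $h:=c-u$ and $\tau:=1/(1+\kappa^2)$. Let $(u',v')\in G$ be close to $(u,v)$ and let $t>0$ be small. By convexity,
$$u'':=u'+\tau t(c-u')\in\mathcal C\cap U.$$
So there is $v''\in F(u'')$ with $\|v''-v'\|\le\kappa\tau t\|c-u'\|$. Comparing with the point $(u'',v'')\in G$ gives
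$$\frac{d(u'+th,v')^2}{t^2}\le\|h-\tau(c-u')\|^2+\kappa^2\tau^2\|c-u'\|^2.$$
As $u'\to u$, the right-hand side tends to
$$\big((1-\tau)^2+\kappa^2\tau^2\big)\|h\|^2=\frac{\kappa^2}{1+\kappa^2}\|h\|^2.$$
By (2) and (3), it follows that
$$|x^*|_{\mathcal C,u}\le\frac{\kappa}{\sqrt{1+\kappa^2}}\qquad\forall(x^*,y^*)\in\partial d(u,v).\tag{7}$$
Together with (5), this gives $\theta\le\kappa/\sqrt{1+\kappa^2}$. Hence $\theta/\sqrt{1-\theta^2}\le\mathfrak a_{\mathcal C}F(\bar x,\bar y)$.

*Step 2: two estimates off the graph.* Suppose that $\theta<\sigma<1$. There is $r>0$ such that
$$z\in G\cap\mathbb B(\bar z,3r),\quad(x^*,y^*)\in\partial d(z),\quad|(x^*,y^*)|_{K,z}>1-r\quad\Longrightarrow\quad\|x^*\|\le\sigma.\tag{8}$$
Otherwise we would obtain a unit normal sequence with $\|x_k^*\|>\sigma$ for all $k$.

Let $p=(x,y)\in K\cap\mathbb B(\bar z,r)$ with $\rho:=d(p)>0$. Take $w_k=(u_k,v_k)$ and $w_k^*=(u_k^*,v_k^*)$ from Proposition 1. Since $\rho\le r$, implication (8) applies to them for large $k$. Along a subsequence,
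$$\|x-u_k\|\to a,\qquad\|y-v_k\|\to b,\qquad\|u_k^*\|\to\alpha\le\sigma,\qquad\|v_k^*\|\to\beta.$$
These limits satisfy $a^2+b^2=\rho^2$, $\alpha^2+\beta^2\le1$ and $\alpha a+\beta b\ge\rho$. The equality case of the Cauchy–Schwarz inequality in $\mathbb R^2$ gives $(a,b)=\rho(\alpha,\beta)$. Therefore
$$a\le\sigma\rho,\qquad b\ge\sqrt{1-\sigma^2}\,\rho.$$

We now compare with the points $w_k$ and use $\sqrt{\rho^2+\xi}\le\rho+\xi/(2\rho)$. For every $x'\in X$,
$$d(x',y)\le\sqrt{(a+\|x'-x\|)^2+b^2}\le\rho+\sigma\|x'-x\|+\frac{\|x'-x\|^2}{2\rho}.\tag{9}$$
For $0<t<b$, moving $y$ a distance $t$ toward $v_k$ gives
$$\inf_{\|y'-y\|=t}d(x,y')\le\sqrt{a^2+(b-t)^2}\le\rho-\sqrt{1-\sigma^2}\,t+\frac{t^2}{2\rho}.\tag{10}$$

*Step 3: construction of an Aubin constant.* Fix $0<\gamma<\sqrt{1-\sigma^2}$ and put $\delta:=\gamma r/4$. Let $x,u\in\mathcal C\cap\mathbb B(\bar x,\delta)$ and $v\in F(u)\cap\mathbb B(\bar y,\delta)$. The segment from $(u,v)$ to $(x,v)$ lies in $K\cap\mathbb B(\bar z,r)$. The function
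$$f(t):=d(u+t(x-u),v),\qquad t\in[0,1],$$
is Lipschitz and nonnegative, and $f(0)=0$. Let $t\in(0,1)$ be a point of differentiability. If $f(t)=0$, then $f'(t)=0$. If $f(t)>0$, then $f'(t)\le\sigma\|x-u\|$ by (9). Integration gives
$$d(x,v)\le\sigma\|x-u\|.$$

Apply (E) to $d(x,\cdot)$ on $Y$ with the metric $\gamma\|y-y'\|$, starting from $v$. We obtain $y\in Y$ such that
$$\|y-v\|\le\frac\sigma\gamma\|x-u\|\le\frac r2,\qquad d(x,y')\ge d(x,y)-\gamma\|y'-y\|\quad\forall y'\in Y.$$
In particular, $(x,y)\in K\cap\mathbb B(\bar z,r)$. If $d(x,y)>0$, the last inequality contradicts (10) for small $t$. Hence $y\in F(x)$, and $\sigma/\gamma$ is an Aubin constant. Letting $\gamma\uparrow\sqrt{1-\sigma^2}$ and then $\sigma\downarrow\theta$ completes the proof of (6).

*Step 4: (ii) is equivalent to (iii).* By (5) and a diagonal choice, $\theta=1$ if and only if some unit normal sequence has $\|y_k^*\|\to0$. If there is no such sequence, both conditions in (iii) hold by definition.

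If there is one, then either $(x_k^*)$ has a nonzero weak\* cluster point or, by weak\* compactness of $\mathbb B$, it converges weak\* to zero. In the first case $D_{\mathcal C}^*F(\bar x,\bar y)(0)\ne\{0\}$. In the second case partial normal compactness fails. ∎

**Remark 1.** The Euclidean combination of the two norms is also exploited in [15, Theorem 3.4]. There, in reflexive spaces, the exact constant is expressed as $\sqrt{\varepsilon^{-2}-1}$ for a threshold $\varepsilon$ attached to horizontal $\varepsilon$-normals. Rockafellar [18] characterized the Aubin property by the Lipschitz continuity of $(x,y)\mapsto d_{F(x)}(y)$. The function $d_G$ used here is always Lipschitz, and the information lies in the size of the first component of its subgradients.

When $\mathcal C$ is finite-dimensional, the compactness condition is automatic and formula (6) becomes pointbased.

**Theorem 4.** *Suppose that $L:=\operatorname{span}(\mathcal C-\mathcal C)$ is finite-dimensional. Then $F$ has the Aubin property with respect to $\mathcal C$ around $(\bar x,\bar y)$ if and only if $D_{\mathcal C}^*F(\bar x,\bar y)(0)=\{0\}$, and*
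$$\mathfrak a_{\mathcal C}F(\bar x,\bar y)=\sup\Big\{\frac{\|x^*\|}{\sqrt{1-\|x^*\|^2}}\ \Big|\ (x^*,y^*)\in\mathcal U_K(\bar z,\operatorname{gph}F)\Big\}.\tag{11}$$
*If also $\dim Y<\infty$, then*
$$\mathfrak a_{\mathcal C}F(\bar x,\bar y)=\sup\{\|x^*\|\mid x^*\in D_{\mathcal C}^*F(\bar x,\bar y)(y^*),\ \|y^*\|\le1\}.\tag{12}$$

*Proof.* Take a unit normal sequence and put $\alpha:=\limsup_k\|x_k^*\|$. Each of its weak\* cluster points $(x^*,y^*)$ satisfies $\|x^*\|\le\alpha$.

Pass to a subsequence along which $\|x_k^*\|\to\alpha$ and the restrictions $x_k^*|_L$ converge in norm. Since $\operatorname{cone}(\mathcal C-x_k)\subset L$, relation (5) shows that every cluster point of this subsequence satisfies
$$\|x^*\|\ge\lim_k\big\|x_k^*|_L\big\|\ge\lim_k|x_k^*|_{\mathcal C,x_k}=\alpha.$$
Hence $\theta=\sup\{\|x^*\|\mid(x^*,y^*)\in\mathcal U_K(\bar z,\operatorname{gph}F)\}$. If $\|y_k^*\|\to0$, then $\alpha=1$, so $(x_k^*)$ is not weak\* null. Thus $F$ is partially normally compact, and Theorem 3 gives the criterion and (11).

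Now let $\dim Y<\infty$ and write $\mathfrak a:=\mathfrak a_{\mathcal C}F(\bar x,\bar y)$. If $\mathfrak a=\infty$, then $D_{\mathcal C}^*F(\bar x,\bar y)(0)$ is a nontrivial cone and (12) holds. Suppose that $\mathfrak a<\infty$. By (6), $\|x^*\|\le\mathfrak a\|y^*\|$ whenever $x^*\in D_{\mathcal C}^*F(\bar x,\bar y)(y^*)$.

For the reverse inequality, choose the subsequence above so that also $y_k^*\to y^*$ in norm. Then $x^*\in D_{\mathcal C}^*F(\bar x,\bar y)(-y^*)$, with $\|x^*\|=\alpha$ and $\|y^*\|=\sqrt{1-\alpha^2}$. Formula (12) follows from (6) and positive homogeneity. ∎

Proposition 2 has the following immediate consequence.

**Corollary 5.** *If $X$ and $Y$ are Hilbert spaces, proximal sequences may replace unit normal sequences in Definitions 2(ii) and 3 and in Theorems 3 and 4. For Euclidean spaces, $D_{\mathcal C}^*F$ is the coderivative of* [17], *and Theorem 4 gives the main theorem of that paper.*

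Without the constraint set, a single Clarke subdifferential determines the exact constant.

**Corollary 6.** *Let $\mathcal C=X$ be finite-dimensional, let $Y$ be any Banach space, and put*
$$\theta_0:=\max\{\|x^*\|\mid(x^*,y^*)\in\partial^\circ d_{\operatorname{gph}F}(\bar x,\bar y)\}.$$
*Then $\mathfrak a_XF(\bar x,\bar y)=\theta_0/\sqrt{1-\theta_0^2}$. In particular, $F$ has the Aubin property around $(\bar x,\bar y)$ if and only if $\theta_0<1$.*

*Proof.* Take $\partial=\partial^\circ$. Since $d_G^\circ(\cdot\,;h)$ is upper semicontinuous, $\mathcal U_K(\bar z,\operatorname{gph}F)\subset\partial^\circ d_G(\bar z)$. Thus (11) gives the inequality "$\le$". The reverse inequality follows from (7) at $(u,v)=\bar z$. ∎

The next example, modelled on [13, Example 1.35], shows that (11) improves the classical pointbased bounds even in Hilbert spaces.

**Example 2.** Let $(e_j)$ be the unit basis of $\ell^2$, let $I_j:=(2^{-j-1},2^{-j})$, and let $\lambda>0$. Define $f:\mathbb R\to\ell^2$ by
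$$f(t):=\lambda\sum_{j\ge1}d_{\mathbb R\setminus I_j}(t)\,e_j.$$
Its exact constant at $0$ is $\lambda$.

A Fréchet normal $(x^*,y^*)$ to the graph at a point with $|t|<2^{-n}$ satisfies $|x^*|\le\lambda\sup_{j\ge n}|\langle y^*,e_j\rangle|$. So the mixed coderivative at $0$, formed with norm limits in $y^*$, has norm $0$.

Over the left half of $I_j$, the Fréchet normals are given by $x^*+\lambda\langle y^*,e_j\rangle=0$. Every pair $(x^*,y^*)$ is the weak limit of the normals
$$\big(x^*,\ y^*-(\langle y^*,e_j\rangle+x^*/\lambda)e_j\big).$$
So the normal coderivative, formed with weak limits, has norm $\infty$.

On the other hand, the proximal sequence $(\lambda,-e_j)/\sqrt{1+\lambda^2}$ converges weakly to $(\lambda/\sqrt{1+\lambda^2},0)$. At this point the quotient in (11) equals $\lambda$.

Formula (11) fails for $\mathcal C=X$ in every infinite-dimensional space $X$. We show this with a function of the type used in [1].

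**Example 3.** By the Josefson–Nissenzweig theorem [5, Chapter XII], $X^*$ contains a weak\* null sequence of unit vectors $e_k^*$. The function
$$f(x):=\sup_k\max\{\langle e_k^*,x\rangle-1/k,\ 0\}$$
has exact constant $1$ at $0$. If $x$ and $x+th$ lie in $\mathbb B(0,1/n)$ and $t>0$, then
$$|f(x+th)-f(x)|\le t\sup_{k>n}|\langle e_k^*,h\rangle|.$$
By (2), $d_G^\circ(0;(h,0))\le0$ for all $h$. Hence $\mathcal U_K(0,G)\subset\partial^\circ d_G(0)\subset\{0\}\times\mathbb R$, and the right-hand side of (11) is $0$.

## 5 Norm-Independent Criteria and Asplund Spaces

Unit normal sequences are defined through the given norms, whereas the usual normal cones are unchanged by equivalent renormings. In this section we find out how far constructions of the latter kind can go.

We keep the assumptions of Section 4. A *Fréchet sequence* is a bounded sequence $(x_k^*,y_k^*)\in\hat N_{\varepsilon_k}((x_k,y_k),G)$, where $(x_k,y_k)\xrightarrow{G}\bar z$ and $\varepsilon_k\to0$.

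For $\mathcal C=X$ and two Asplund spaces, the next theorem is classical [13, Theorems 4.7 and 4.10]. Its counterparts for convex $\mathcal C$ in reflexive spaces are in [14, 15], and the proof of (ii) follows the same scheme. Part (i) places no restriction on $Y$.

**Theorem 7.** (i) *Let $X$ be Asplund. Then $F$ has the Aubin property with respect to $\mathcal C$ around $(\bar x,\bar y)$ if and only if $|x_k^*|_{\mathcal C,x_k}\to0$ for every Fréchet sequence with $\|y_k^*\|\to0$.*

(ii) *Let $X$ and $Y$ be Asplund. Then $\mathfrak a_{\mathcal C}F(\bar x,\bar y)$ is the infimum of all $\kappa\ge0$ such that*
$$\limsup_k\big(|x_k^*|_{\mathcal C,x_k}-\kappa\|y_k^*\|\big)\le0\quad\text{for every Fréchet sequence.}\tag{13}$$

*Proof.* Let $\kappa$ be an Aubin constant and take a Fréchet sequence. For large $k$, any $c\in\mathcal C$ and small $t>0$, the set $F(x_k+t(c-x_k))$ contains a point within distance $\kappa t\|c-x_k\|$ of $y_k$. Inserting these points in the definition of $\hat N_{\varepsilon_k}$ gives
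$$|x_k^*|_{\mathcal C,x_k}\le\kappa\|y_k^*\|+\varepsilon_k\sqrt{1+\kappa^2}.$$
So every Aubin constant satisfies (13), and the condition in (i) is necessary.

For the converse assertions, let $0<\kappa<\mathfrak a_{\mathcal C}F(\bar x,\bar y)$ and $0<\eta<1/4$. There are $(u_0,v_0)\in G$ and $c\in\mathcal C$, arbitrarily close to $\bar z$ and $\bar x$ respectively, with
$$v_0\notin F(c)+\kappa\|c-u_0\|\mathbb B.$$
Apply (E) to $(x,y)\mapsto\|c-x\|$ on $G$ with the metric $\eta\|x-x'\|+\kappa^{-1}\|y-y'\|$. We obtain $w=(u,v)\in G$ such that $\|c-u\|\le\|c-u_0\|$, $\|v-v_0\|\le\kappa\|c-u_0\|$, and
$$\psi(x)+\kappa^{-1}\|y-v\|\ge\psi(u)\quad\forall(x,y)\in G,\qquad\text{where }\psi(x):=\|c-x\|+\eta\|x-u\|.\tag{14}$$
The bound on $\|v-v_0\|$ forces $u\ne c$, and we may assume that $\|w-\bar z\|<\eta$.

Every $x_2^*\in\hat\partial\psi(x_2)$ satisfies $\|x_2^*\|\le1+\eta$ and
$$\langle x_2^*,c-x_2\rangle\le\psi(c)-\psi(x_2)\le-(1-\eta)\|c-x_2\|.$$
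Since $u\ne c$, we can therefore fix $\delta\in(0,\eta^2)$ with the following property. If $x_2\in\mathbb B(u,\delta)$, $x_2^*\in\hat\partial\psi(x_2)$ and $\|x^*+x_2^*\|\le\delta$, then
$$\|x^*\|\le2\quad\text{and}\quad|x^*|_{\mathcal C,x}\ge1-2\eta\quad\forall x\in\mathcal C\cap\mathbb B(u,2\delta).\tag{15}$$

(ii) The space $X\times Y$ is Asplund. Apply (F) to the indicator function of $G$ and the left-hand side of (14). We get a Fréchet normal $(x^*,y^*)$ at a point of $G\cap\mathbb B(w,\delta)$ which satisfies (15) and $\|y^*\|\le\kappa^{-1}+\eta$. Letting $\eta\downarrow0$ produces a Fréchet sequence that violates (13) for every constant smaller than $\kappa$. Since $\kappa<\mathfrak a_{\mathcal C}F(\bar x,\bar y)$ was arbitrary, (ii) follows.

(i) Suppose that the Aubin property fails, and take $\kappa=1/\eta$ above. Let $g$ be the lower semicontinuous hull of
$$x\mapsto\inf\{\eta\|y-v\|\mid(x,y)\in G\}.$$
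Then $g\ge0$ and $g(u)=0$. By (14), $u$ minimizes $g+\psi$. Applying (F) in $X$ gives $x_1\in\mathbb B(u,\delta)$ with $g(x_1)\le\delta$, and $x^*\in\hat\partial g(x_1)$ satisfying (15).

By the definition of $\hat\partial g(x_1)$, there is $r\in(0,\delta)$ such that
$$\chi(x,y):=\eta\|y-v\|+\eta\|x-x_1\|-\langle x^*,x-x_1\rangle\ge g(x_1)$$
on $G_r:=G\cap(\mathbb B(x_1,r)\times Y)$. By the definition of $g$, some $z'=(x',y')\in G$ satisfies
$$\|x'-x_1\|<r/2,\qquad\|y'-v\|<2\eta,\qquad\chi(z')<g(x_1)+\eta r/2.$$
By (E), there is $z=(x,y)\in G_r$ with $\|z-z'\|<r/2$ that minimizes $\chi+\eta\|\cdot-z\|$ on $G_r$. Since $\|x-x_1\|<r$, it is a local minimizer on $G$. Hence $(x^*,0)\in\hat N_{3\eta}(z,G)$.

We have $x\in\mathcal C\cap\mathbb B(u,2\delta)$, so (15) applies, and $z\to\bar z$ as $\eta\downarrow0$. This yields a Fréchet sequence with $y_k^*=0$ and $\liminf_k|x_k^*|_{\mathcal C,x_k}\ge1$. ∎

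We now show that no other norm-independent normals can remove the Asplund assumptions, even when $\mathcal C=X$.

**Definition 4.** A *normal rule* on $X\times Y$ assigns to each closed set $G$ and each $\bar z\in G$ a family $\mathcal R(\bar z,G)$ of bounded sequences in $X^*\times Y^*$ that contains all subsequences of its members.

(i) The rule *respects shears* if, for every bounded linear $B:Y\to X$ and $T(x,y):=(x+By,y)$,
$$(z_k^*)\in\mathcal R(T\bar z,G)\quad\Longrightarrow\quad(T^*z_k^*)\in\mathcal R(\bar z,T^{-1}G).$$

(ii) The rule *decides the Aubin property* if every closed-graph $F$ has the Aubin property around $\bar z$ exactly when
$$\|y_k^*\|\to0\ \Longrightarrow\ \|x_k^*\|\to0\qquad\text{for all sequences in }\mathcal R(\bar z,\operatorname{gph}F).\tag{16}$$

(iii) The rule is *exact* for given norms if, for every closed-graph $F$, the number $\mathfrak a_XF(\bar z)$ is the infimum of all $\kappa\ge0$ such that $\limsup_k(\|x_k^*\|-\kappa\|y_k^*\|)\le0$ for all sequences in $\mathcal R(\bar z,\operatorname{gph}F)$.

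Any normal cone defines a rule, namely the bounded sequences of normals at points tending to $\bar z$. This rule respects shears whenever the cone transforms naturally under linear isomorphisms, as the Fréchet, Dini–Hadamard, limiting, approximate and Clarke cones do. Condition (16) is then equivalent to the usual neighborhood estimate $\|x^*\|\le\kappa\|y^*\|$. It is also equivalent to partial sequential normal compactness together with triviality at $0$ of the mixed coderivative formed with weak\* cluster points.

The obstruction comes from the following lemma. Separated subsets of dual balls and minimal weak\* compact sets are standard tools for non-Asplund spaces [16], and rough norms were used in [6] to construct sets without nontrivial Fréchet normals. Here we need roughness along directions that a prescribed sequence of functionals almost annihilates.

**Lemma 8.** *Let $W$ be a Banach space that is not Asplund. There is a sublinear function $\phi\le\|\cdot\|$ on $W$ with the following property. For every bounded sequence $(w_k^*)$ in $W^*$, there are a subsequence $(w_{k_j}^*)$ and vectors $b_i\in\mathbb B$ such that*
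$$\sup_i|\langle w_{k_j}^*,b_i\rangle|\to0\quad\text{as }j\to\infty,\tag{17}$$
$$\sup_i\phi(w+tb_i)\ge\phi(w)+t/5\qquad\forall w\in W,\ t>0.\tag{18}$$

*Proof.* We first construct $\phi$. Let $E\subset W$ be a closed separable subspace with nonseparable dual, and let $R:W^*\to E^*$ be the restriction map. Take a maximal subset of the unit sphere of $E^*$ whose points have mutual distances at least $1/2$. By Riesz's lemma it is uncountable.

The weak\* topology of the unit ball of $E^*$ has a countable base. Delete the points lying in basic open sets that meet our subset in a countable set. Only countably many points are lost. The remaining set $M$ is nonempty, and every weak\* open set that meets $M$ contains uncountably many of its points. Let $\overline M$ be its weak\* closure.

By the Hahn–Banach theorem, compactness and Zorn's lemma, there is a minimal weak\* compact subset $\Delta$ of the unit ball of $W^*$ with $R(\Delta)=\overline M$. Define
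$$\phi(w):=\max_{w^*\in\Delta}\langle w^*,w\rangle.$$
If $D$ is a weak\* dense subset of $\overline M$, then $\Delta\cap R^{-1}(D)$ is weak\* dense in $\Delta$. Indeed, its closure is compact and is mapped onto $\overline M$, so it equals $\Delta$ by minimality.

Now let $(w_k^*)$ be bounded. After passing to a subsequence, $Rw_k^*\to e^*$ weak\* in $E^*$. Let $H$ be the norm-closed span of $e^*$ and all the $Rw_k^*$. This space is separable, and an open ball of radius $1/4$ contains at most one point of $M$. So only countably many $m\in M$ satisfy $d_H(m)<1/4$. We can therefore choose a sequence $(m_j)$ in $M$ that is weak\* dense in $\overline M$ and satisfies $d_H(m_j)\ge1/4$ for all $j$.

We select $k_j$ and $b_j\in E\cap\mathbb B\cap\ker e^*$ inductively. Since $e^*$ annihilates $b_1,\dots,b_{j-1}$, there is $k_j>k_{j-1}$ with
$$|\langle w_{k_j}^*,b_i\rangle|\le1/j\qquad\forall i<j.$$
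The norm of $m_j$ on the common kernel of $e^*,Rw_{k_1}^*,\dots,Rw_{k_j}^*$ equals its distance to their span, which is at least $1/4$. Choose $b_j$ in this kernel with $\|b_j\|\le1$ and $\langle m_j,b_j\rangle\ge1/5$.

By construction $\langle w_{k_j}^*,b_i\rangle=0$ for $i\ge j$, which proves (17). If $w^*\in\Delta$ and $Rw^*=m_i$, then
$$\phi(w+tb_i)\ge\langle w^*,w\rangle+t/5.$$
Such functionals $w^*$ are weak\* dense in $\Delta$, so taking the supremum proves (18). ∎

**Theorem 9.** (i) *A Banach space $X$ is Asplund if and only if some normal rule on $X\times\ell^1$ respects shears and decides the Aubin property.*

(ii) *A Banach space $Y$ is Asplund if and only if some normal rule on $\mathbb R\times Y$ is exact for every equivalent norm on $Y$.*

*Proof.* Fréchet sequences form a normal rule that is unchanged by equivalent renormings. It respects shears because
$$T^*\hat N_\varepsilon(Tz,G)\subset\hat N_{\|T\|\varepsilon}(z,T^{-1}G).$$
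Both "only if" assertions therefore follow from Theorem 7.

(i) Suppose that $X$ is not Asplund and that $\mathcal R$ is a rule with the stated properties. Take $\phi$ from Lemma 8 for $W=X$. By (18) it takes positive values, so we can choose $\bar x$ with $\phi(\bar x)=1$. Put
$$G:=\{x\mid\phi(x)\ge1\}\times\ell^1,\qquad\bar z:=(\bar x,0).$$
The multifunction with graph $G$ has empty values at $t\bar x$ for $0<t<1$, so it lacks the Aubin property around $\bar z$. Hence $\mathcal R(\bar z,G)$ contains a sequence with $\|y_k^*\|\to0$ and $\inf_k\|x_k^*\|>0$.

Apply Lemma 8 to $(x_k^*)$ and pass to the resulting subsequence. Define $B:\ell^1\to X$ by $Be_i:=b_i$, where $(e_i)$ is the unit basis. Then $\|B^*x_k^*\|\to0$ by (17).

The corresponding shear $T$ fixes $\bar z$, and $T^{-1}G$ is the graph of
$$F_B(x):=\{y\in\ell^1\mid\phi(x+By)\ge1\}.$$
Let $v\in F_B(u)$, $x\ne u$ and $t:=6\|x-u\|$. Since $\phi$ is $1$-Lipschitz, (18) gives
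$$\sup_i\phi(x+Bv+tb_i)\ge1-\|x-u\|+t/5>1.$$
Thus $v+te_i\in F_B(x)$ for some $i$, and $6$ is an Aubin constant of $F_B$. But the sequence
$$T^*(x_k^*,y_k^*)=(x_k^*,\ y_k^*+B^*x_k^*)$$
belongs to $\mathcal R(\bar z,\operatorname{gph}F_B)$ and violates (16). This is a contradiction.

(ii) Suppose that $Y$ is not Asplund and that $\mathcal R$ is exact for all equivalent norms. Take $\phi$ from Lemma 8 for $W=Y$, and put
$$F(x):=\{y\mid\phi(y)\ge x\},\qquad\bar z:=(0,0).$$
Every $y\in F(x)$ satisfies $\|y\|\ge x$, so the exact constant is at least $1$. Hence $\mathcal R(\bar z,\operatorname{gph}F)$ contains a sequence with $|x_k^*|\ge\alpha>0$ and $\|y_k^*\|\le\beta$ for some $\alpha,\beta$. Apply Lemma 8 to $(y_k^*)$ and pass to the resulting subsequence.

For $\eta>0$, give $Y$ the equivalent norm whose unit ball is the closure of $\eta\mathbb B+\operatorname{conv}\{\pm b_i\mid i\in\mathbb N\}$. Its dual norm is
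$$y^*\mapsto\eta\|y^*\|+\sup_i|\langle y^*,b_i\rangle|.$$
Each $b_i$ has new norm at most $1$, so (18) shows, as in (i), that $6$ is an Aubin constant of $F$ for the new norm. Exactness and (17) then give $\alpha\le7\eta\beta$. This is false for small $\eta$. ∎

## Conclusion

The criterion of [17] and its exact constant extend to all Banach spaces once proximal normals are replaced by almost unit subgradients of the distance function. The criterion acquires a compactness condition, which is necessary for the Aubin property and automatic for finite-dimensional $\mathcal C$. For such $\mathcal C$ the exact constant is pointbased for every range space. Theorem 9 shows that, beyond Asplund spaces, a complete criterion must give up the invariance of the usual normal cones. We have not developed a calculus for the new normals. Since they can be chosen among approximate subgradients, the known upper estimates for the approximate normal cone remain available for verifying the criterion.
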